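\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{A necessary and sufficient condition for the local Gibbs conditional theorem under extreme deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an i.i.d. sample with a bounded density $p$ on $\mathbb{R}_+$ and a steep moment generating function, conditioned on its mean being equal to $a_n\to\infty$. The Gibbs conditional principle, in local form or in Kullback--Leibler divergence, holds for every such sequence if and only if some convolution power of $p$ is log-concave near infinity up to a bounded factor. If this condition fails, the divergence between the conditional law of one summand and the tilted law is unbounded in the level for every $n\geq2$. If it holds, then for large $n$ a block of $k\leq n/2$ summands is at variation distance of exact order $k/n$ from the tilted product law, uniformly over all high levels, and the same is true when the mean is conditioned to exceed the level. This removes the growth and regularity conditions from a theorem of Biret, Broniatowski and Cao, and provides a converse.
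\end{abstract}

\section{Introduction}\label{secintro}

Let $X_1^n:=(X_1,\ldots,X_n)$ be a sample of independent non-negative random variables with common density $p$, and write $S_i^j:=X_i+\ldots+X_j$. We study the law of some of the summands when the mean $S_1^n/n$ is forced to equal, or to exceed, a level $a_n$ which tends to infinity. As in Biret, Broniatowski and Cao \cite{BBC}, such events are called extreme deviations. Our aim is to find the densities for which the Gibbs conditional principle survives every extreme deviation, however fast $a_n$ grows.

We first recall this principle. Put
\[
\Phi(t):=E e^{tX_1},\qquad m(t):=(\log\Phi)'(t),\qquad s^2(t):=m'(t).
\]
The following hypothesis is in force in the whole paper.

\medskip
\noindent\textbf{(H)} \emph{The density $p$ is bounded and vanishes outside $\mathbb{R}_+$. For some $t^+\in(0,\infty]$ the function $\Phi$ is finite on $(-\infty,t^+)$, and $m(t)\to\infty$ as $t\uparrow t^+$.}
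\medskip

Each level $a>EX_1$ then determines a unique $t_a>0$ with $m(t_a)=a$. The tilted law $\Pi^a$ has density
\[
\pi^a(x):=\frac{e^{t_ax}}{\Phi(t_a)}\,p(x),
\]
mean $a$ and standard deviation $s_a:=s(t_a)$. The Gibbs principle asserts that $\Pi^a$ approximates the conditional law of $X_1$ when $n$ is large.

For a fixed level, Csisz\'ar \cite{Csiszar} proved convergence in Kullback--Leibler divergence under conditioning events of positive probability. Rates and growing blocks are treated in \cite{Zabell} and \cite{DZ}, and long runs under a convergent level in \cite{BCaron}. Cator and Ferrari \cite{CF} recently considered log-concave integer valued summands with different laws, for a fixed tilt. The closest work to ours is that of Diaconis and Freedman \cite{DF}. They assume moment and smoothness bounds which are uniform over the tilted family. Under a point condition they obtain the asymptotics of the variation distance for blocks of length $k\to\infty$, $k=o(n)$, uniformly in the level.

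Extreme deviations were studied in \cite{BCao} and \cite{BBC}. In \cite{BBC} the density is $p=\exp(-g+q)$, where $g$ is convex and smooth, $g'$ varies regularly or rapidly, and $q$ decays at a prescribed rate. The tilted approximation is obtained there when $a_n/(s_{a_n}\sqrt n)\to0$, and a modified one when this ratio stays bounded. Faster growth is left open.

All these hypotheses are sufficient conditions. Our main result, Theorem \ref{main}, gives one which is also necessary. Under (H) and the point condition $(S_1^n=na_n)$, the Gibbs principle holds for every sequence $a_n\to\infty$, in local form or in divergence, if and only if \emph{some convolution power of $p$ is log-concave near infinity up to a bounded factor}. This property is also equivalent to the conditions of Diaconis and Freedman restricted to high levels, which are therefore necessary.

The converse needs much less than the principle itself. It suffices that, for a single $n\geq2$, the law of $X_1$ given $(S_1^n=na)$ be contiguous to $\Pi^a$ as $a\to\infty$. Thus a bound on the divergence at one sample size forces the rate $n^{-2}$ at all large sample sizes. We are not aware of an earlier converse of this kind. We do not claim that the condition is necessary for mere convergence in variation norm, or for the principle under exceedance.

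Section \ref{secnot} contains the conditions and some examples, and Section \ref{secedge} an Edgeworth expansion. The characterization is stated in Section \ref{secgibbs}, together with the exact rates for blocks. Section \ref{secexc} gives these rates under the event $(S_1^n\geq na)$. The proofs are collected in Section \ref{appendix}.

The direct half uses the classical tools of \cite{Feller}, \cite{DF} and \cite{Jensen}. The main new argument is the converse in Subsection \ref{seccontig}. There, moment bounds for the tilted laws are deduced from the fact that a sample has points on both sides of its mean. Two-sided bounds for the density of the sum then come from exchanging the two halves of the sample.

\section{Notation and hypotheses}\label{secnot}

The letters $c$ and $C$ denote positive constants which may depend on $p$, but never on the level. We write $\|P-Q\|:=\sup_D|P(D)-Q(D)|$ and $K(P,Q):=\int\log(dP/dQ)\,dP$. A family $P_a$ is \emph{contiguous} to a family $Q_a$ as $a\to\infty$ if, for each $\varepsilon>0$, there is $\delta>0$ such that for all large $a$ and all Borel sets $D$
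\[
Q_a(D)\leq\delta\quad\Longrightarrow\quad P_a(D)\leq\varepsilon .
\]
Bounded divergence implies contiguity, because
\begin{equation}\label{entropy}
P(D)\log\frac1{Q(D)}\leq K(P,Q)+\log2 .
\end{equation}

Let $p_n$ and $f_n^a$ be the $n$-fold convolutions of $p$ and $\pi^a$. For $n\geq2$ they are continuous, and $f_n^a(x)=e^{t_ax}p_n(x)/\Phi(t_a)^n$. In particular, for two levels $a$ and $b$,
\begin{equation}\label{change}
f_n^a(nb)=f_n^b(nb)\exp\big(-nK(\Pi^b,\Pi^a)\big).
\end{equation}

When $p_n(na)>0$, we denote by $P_{n,a}$ the law of $X_1^n$ given $(S_1^n=na)$, defined by Bayes' formula. It is exchangeable, and it does not change if $p$ is replaced by one of its tilts. For $k<n$, the law $P_{n,a}^k$ of the first $k$ coordinates has density
\begin{equation}\label{ratio}
R_{n,a}^k(y_1^k):=\frac{f_{n-k}^a(na-y_1-\ldots-y_k)}{f_n^a(na)}
\end{equation}
with respect to $(\Pi^a)^{\otimes k}$. We use (\ref{ratio}) to define $R_{n,a}^k$ at every point. Any limit statement about $P_{n,a}$ includes the requirement that this law be eventually defined. Accordingly, the divergence is set to $+\infty$ when $p_n(na)=0$.

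Let $Z_a:=(X-a)/s_a$, where $X$ has law $\Pi^a$. Let $\varphi_a$ be its characteristic function, and put
\[
\gamma_a:=EZ_a^3,\qquad \nu_a:=E(Z_a^2-\gamma_aZ_a-1)^2=EZ_a^4-1-\gamma_a^2 .
\]
Differentiation of $\log\Phi$ gives
\begin{equation}\label{deriv}
\frac{dt_a}{da}=\frac1{s_a^2},\qquad \frac{ds_a}{da}=\frac{\gamma_a}2,\qquad
\frac{d^2\log s_a}{da^2}=\frac1{s_a^2}\Big(\frac{EZ_a^4-3}2-\gamma_a^2\Big).
\end{equation}

We consider two conditions. The second consists of the uniformity requirements of \cite{DF}, imposed at high levels only.

\medskip
\noindent\textbf{(LC)} \emph{There are an integer $r\geq1$, a number $x_0$, a convex function $g$ and a bounded function $q$ such that}
\[
p_r(x)=\exp(-g(x)+q(x)),\qquad x\geq x_0 .
\]

\noindent\textbf{(DF)} \emph{There are $a_0$ and $r$ such that, for every $\delta>0$,}
\[
\sup_{a\geq a_0}EZ_a^4<\infty,\qquad
\sup_{a\geq a_0}\,\sup_{|u|\geq\delta}|\varphi_a(u)|<1,\qquad
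\sup_{a\geq a_0}\int|\varphi_a(u)|^r\,du<\infty .
\]

\begin{lemma}\label{domination}
Suppose that, for some $r$ and $C$ and for all large $a$, we have $f_r^a\leq C\ell_a$ with $\ell_a$ a log-concave probability density. Then (DF) holds, and
\begin{equation}\label{expmom}
Ee^{c|Z_a|}\leq C\qquad\text{for all large }a .
\end{equation}
The assumption is satisfied under (LC).
\end{lemma}

The proof is given in Section \ref{appendix}.

\begin{example}
The densities of \cite{BBC} satisfy (H) and (LC) with $r=1$. No differentiability or regular variation of $g$, and no decay of $q$, is needed for this.
\end{example}

\begin{example}
Let $p(x)=e^{-x^2/2}\omega(x)$ on $\mathbb{R}_+$, where $\omega\geq0$ is bounded and periodic. Then $\pi^a$ is at most a constant times the $N(t_a,1)$ density. So (DF) holds, and (LC) follows from Theorem \ref{main} below. If $\omega$ is a multiple of the indicator of $\mathbb{Z}+[0,1/j]$, then $p_r$ has zeros arbitrarily far out for every $r<j$. Hence no fixed value of $r$ suffices in (LC).
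\end{example}

\begin{example}
Let $p(x)$ be proportional to $e^{-x^2/2}(1+x)^{\cos x}$ on $\mathbb{R}_+$. When $t_a\to\infty$ along $2\pi\mathbb{Z}$, the law of $X-t_a$ under $\Pi^a$ converges, with its moments, to a discrete Gaussian law on $2\pi\mathbb{Z}$. The second requirement of (DF) fails, although $p$ is smooth and positive.
\end{example}

\section{An Edgeworth expansion uniform in the level}\label{secedge}

Let $\bar f_n^a(w):=s_af_n^a(na+s_aw)$ be the density of the sum of $n$ independent copies of $Z_a$. We need the following form of the Edgeworth expansion. Its proof, in Section \ref{appendix}, follows \cite[Chapter XVI]{Feller}.

\begin{theorem}\label{edgeworth}
Assume (H) and (LC). There are $n_0$, $a_0$ and a bounded function $a\mapsto d_a$ such that, uniformly in $n\geq n_0$, $a\geq a_0$ and $w\in\mathbb{R}$,
\begin{equation}\label{edge}
\sqrt{2\pi n}\,\bar f_n^a(w)=1+\frac{d_a-\gamma_aw-w^2}{2n}+O\Big(\frac{1+w^4}{n^2}\Big).
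\end{equation}
\end{theorem}

\section{Gibbs' conditional principle under all extreme events}\label{secgibbs}

We state the characterization first, and then the rates which hold when it is satisfied. Theorems \ref{main}, \ref{local} and \ref{blocks} are proved in Section \ref{appendix}.

\subsection{A necessary and sufficient condition}

\begin{theorem}\label{main}
Under (H) the following statements are equivalent.
\begin{enumerate}
\item[(i)] For every sequence $a_n\to\infty$,
\[
\sup\big\{|R_{n,a_n}^1(y)-1|:\ y\geq0,\ |y-a_n|\leq s_{a_n}\big\}\longrightarrow0 .
\]
\item[(ii)] For every sequence $a_n\to\infty$, $K(P_{n,a_n}^1,\Pi^{a_n})\to0$.
\item[(iii)] For some $n\geq2$, $\limsup_{a\to\infty}K(P_{n,a}^1,\Pi^a)<\infty$.
\item[(iv)] For some $n\geq2$, $P_{n,a}^1$ is contiguous to $\Pi^a$ as $a\to\infty$.
\item[(v)] Condition (LC) holds.
\item[(vi)] Condition (DF) holds.
\end{enumerate}
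\end{theorem}

When $p$ is positive on $(0,\infty)$, statement (i) says that the conditional density of $X_1$ is $\pi^{a_n}(y)(1+o(1))$, uniformly within one standard deviation of the level.

\subsection{A local result}

For $y_1^k\in\mathbb{R}_+^k$ define
\begin{equation}\label{zb}
z:=\sum_{i=1}^k\frac{y_i-a}{s_a},\qquad b:=\frac{na-y_1-\ldots-y_k}{n-k}.
\end{equation}

\begin{theorem}\label{local}
Assume (H) and (LC). There are $n_0$ and $a_0$ such that the following estimates hold uniformly in $n\geq n_0$, $a\geq a_0$, $k$ and $y_1^k$. If $1\leq k\leq n/2$, then
\begin{equation}\label{loc1}
R_{n,a}^k(y_1^k)=1+\frac{k+\gamma_az-z^2}{2n}+O\Big(\frac{k^2+z^4}{n^2}\Big).
\end{equation}
If $1\leq k\leq n-n_0$ and $b\geq a_0$, then
\begin{equation}\label{loc2}
R_{n,a}^k(y_1^k)=\sqrt{\frac n{n-k}}\;\frac{s_a}{s_b}\;e^{-(n-k)K(\Pi^b,\Pi^a)}\Big(1+O\Big(\frac1{n-k}\Big)\Big).
\end{equation}
\end{theorem}

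Formula (\ref{loc2}) is a ratio of saddlepoint approximations; see \cite{Jensen} for their uniformity in the log-concave case.

\begin{remark}\label{compare}
The local statements of \cite{BBC} concern a fixed point $y_1^k$. For the densities considered there, $z^2\sim k^2a_n^2/s_{a_n}^2\to\infty$. The first growth condition of \cite{BBC} thus means $z^2=o(n)$, and (\ref{loc1}) recovers $R_{n,a_n}^k(y_1^k)\to1$. The error is equivalent to $-z^2/(2n)$, so the rate $o(n^{-1/2})$ stated in \cite{BBC} requires $a_n^2/s_{a_n}^2=o(\sqrt n)$. Formula (\ref{loc2}) applies at a fixed point for every sequence $a_n\to\infty$.
\end{remark}

\subsection{Conditional independence in variation norm and in divergence}

\begin{theorem}\label{blocks}
Assume (H) and (LC). There are $n_0$ and $a_0$ such that, uniformly in $n\geq n_0$, $a\geq a_0$ and $1\leq k\leq n/2$, we have $c\leq\nu_a\leq C$,
\begin{equation}\label{KL}
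K\big(P_{n,a}^k,(\Pi^a)^{\otimes k}\big)=\frac{2k(k-1)+k\nu_a}{8n^2}+O\Big(\frac{k^3}{n^3}\Big)
\end{equation}
and
\begin{equation}\label{TV}
c\,\frac kn\leq\big\|P_{n,a}^k-(\Pi^a)^{\otimes k}\big\|\leq C\,\frac kn .
\end{equation}
\end{theorem}

The distance increases with $k$. Under (LC), the tilted product law therefore approximates a block in variation norm exactly when $k=o(n)$, whatever the growth of $a_n$. The loss of independence reported in \cite{BBC} for fast growth does not occur in this norm. It concerns fixed points $y_1^k$, which then lie at a distance of order $\sqrt n$ standard deviations from the level.

Theorems \ref{main} and \ref{blocks} together give a dichotomy.

\begin{corollary}
Under (H), exactly one of the following holds.
\begin{enumerate}
\item[(a)] $c/n^2\leq K(P_{n,a}^1,\Pi^a)\leq C/n^2$ for all $n\geq n_0$ and $a\geq a_0$.
\item[(b)] $\limsup_{a\to\infty}K(P_{n,a}^1,\Pi^a)=\infty$ for every $n\geq2$.
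\end{enumerate}
Case (a) occurs if and only if (LC) holds.
\end{corollary}

\section{The principle under exceedance}\label{secexc}

Let $\widetilde P_{n,a}^k$ be the law of $X_1^k$ given $(S_1^n\geq na)$, and let $\widetilde R_{n,a}^k$ be its density with respect to $(\Pi^a)^{\otimes k}$. For $k=1$, Theorem 28 of \cite{BBC} approximates this law by an integral over levels close to $a_n$, under the growth conditions recalled in Section \ref{secintro}. Under (LC) a single tilted law suffices at all high levels. To leading order, the overshoot changes only the linear term of (\ref{loc1}).

\begin{theorem}\label{exceedance}
Assume (H) and (LC), and put $\lambda_a:=t_as_a$. There are $n_0$ and $a_0$ such that, uniformly in $n\geq n_0$, $a\geq a_0$, $1\leq k\leq n/2$ and $y_1^k$, we have $\lambda_a\geq c$ and
\begin{gather*}
\widetilde R_{n,a}^k(y_1^k)=1+\frac{k+(\gamma_a+2/\lambda_a)z-z^2}{2n}+O\Big(\frac{k^2+z^4}{n^2}\Big),\\
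K\big(\widetilde P_{n,a}^k,(\Pi^a)^{\otimes k}\big)=\frac{2k(k-1)+k(\nu_a+4/\lambda_a^2)}{8n^2}+O\Big(\frac{k^3}{n^3}\Big),\\
c\,\frac kn\leq\big\|\widetilde P_{n,a}^k-(\Pi^a)^{\otimes k}\big\|\leq C\,\frac kn .
\end{gather*}
If $1\leq k\leq n-n_0$ and $a,b\geq a_0$, then $\widetilde R_{n,a}^k(y_1^k)$ is given by the right side of (\ref{loc2}) multiplied by $t_a/t_b$.
\end{theorem}

The proof is given in Subsection \ref{secrates}.

\section{Appendix}\label{appendix}

\subsection{Proof of Lemma \ref{domination}}

A log-concave density with mean $\mu$ and variance $\sigma^2$ is bounded by
\[
C\sigma^{-1}e^{-c|x-\mu|/\sigma},
\]
with universal constants; see for instance \cite{KS}. By assumption $f_r^a$ obeys a bound of this form. Its mean $ra$ is therefore within $C\sigma$ of $\mu$, and its standard deviation $\sqrt r\,s_a$ is at most $C\sigma$. The standard deviation is also at least $c\sigma$, since $f_r^a\leq C/\sigma$.

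Hence the sum $W$ of $r$ independent copies of $Z_a$ has a density bounded by $Ce^{-c|w|}$. Since $Ee^{\theta W}=(Ee^{\theta Z_a})^r$, we get (\ref{expmom}). Plancherel's identity gives $\int|\varphi_a|^{2r}\leq C$.

Fix $\delta>0$ and $|u|\geq\delta$, and write $|\varphi_a(u)|^r=E\cos(uW-\alpha)$ with $\alpha$ real. Choose $L$, independent of $a$, such that $P(|W|>L)\leq1/4$. The set of $w\in[-L,L]$ with $\cos(uw-\alpha)>1-\eta$ has Lebesgue measure at most $C\sqrt\eta\,(L+1/\delta)$. For small $\eta$, independent of $a$ and $u$, its probability is at most $1/4$. Then $|\varphi_a(u)|^r\leq1-\eta/2$, and (DF) follows.

Now assume (LC). Increase $x_0$ if necessary, and extend $g$ to $[0,x_0]$ by a supporting line at $x_0$. Since $p_r$ is bounded, $p_r\leq Ce^{-g}$ on $\mathbb{R}_+$. For $t\geq0$,
\[
\Phi(t)^r\geq c\int_{x_0}^\infty e^{tx-g(x)}dx\geq c'\int_0^\infty e^{tx-g(x)}dx,
\]
because the ratio of the first integral to the second increases with $t$. So we may take $\ell_a$ proportional to $e^{t_ax-g(x)}$ on $\mathbb{R}_+$.

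\subsection{Proof of Theorem \ref{edgeworth}}

By Lemma \ref{domination}, both (DF) and (\ref{expmom}) hold. For large $n$, Fourier inversion gives
\begin{equation}\label{inversion}
\sqrt n\,\bar f_n^a(\sqrt n\,\xi)=\frac1{2\pi}\int e^{-iu\xi}\varphi_a(u/\sqrt n)^n\,du .
\end{equation}
By (DF), for each fixed $\delta>0$ the range $|u|>\delta\sqrt n$ contributes $O(e^{-cn})$.

Let $\delta$ be small and $|u|\leq\delta\sqrt n$. Denote by $\kappa_j$ the cumulants of $Z_a$. By (\ref{expmom}) we can write $\varphi_a(u/\sqrt n)^n=e^{-u^2/2+\zeta}$, where
\[
\zeta=\sum_{j=3}^5\frac{\kappa_j(iu)^j}{j!\,n^{j/2-1}}+O\Big(\frac{u^6}{n^2}\Big),\qquad
|\zeta|\leq\min\Big(\frac{u^2}4,\frac{C|u|^3}{\sqrt n}\Big).
\]
Expand $e^\zeta$ to third order, with remainder at most $|\zeta|^4e^{|\zeta|}$, and keep the powers $n^{-j/2}$ with $j\leq3$. The resulting error in $\varphi_a(u/\sqrt n)^n$ is at most $Cn^{-2}e^{-u^2/8}$. Integration yields, uniformly in $a$ and $\xi$,
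\[
\sqrt{2\pi n}\,\bar f_n^a(\sqrt n\,\xi)=e^{-\xi^2/2}\Big(1+\sum_{j=1}^3n^{-j/2}Q_j(\xi)\Big)+O(n^{-2}).
\]
Here $Q_j$ is a polynomial with the parity of $j$. Its coefficients are bounded and do not depend on $n$, and $Q_1(\xi)=\gamma_a(\xi^3-3\xi)/6$.

For all real $\xi$, Taylor's formula gives
\begin{align*}
e^{-\xi^2/2}&=1-\xi^2/2+O(\xi^4), & e^{-\xi^2/2}Q_1(\xi)&=-\gamma_a\xi/2+O(|\xi|^3),\\
e^{-\xi^2/2}Q_2(\xi)&=Q_2(0)+O(\xi^2), & e^{-\xi^2/2}Q_3(\xi)&=O(|\xi|).
\end{align*}
Taking $\xi=w/\sqrt n$ proves (\ref{edge}), with $d_a=2Q_2(0)$.

\subsection{Proof of Theorems \ref{local}, \ref{blocks} and \ref{exceedance}}\label{secrates}

\textbf{Step 1: the local formulas.} By (\ref{deriv}), the derivative of $1/s(t)$ at $t_a$ is $-\gamma_a/2$, which is bounded for large $a$. Hence $1/s_a\leq Ct_a$, that is, $\lambda_a\geq c$. Put
\[
\widetilde f_n^a(w):=\int_0^\infty\lambda_ae^{-\lambda_av}\bar f_n^a(w+v)\,dv .
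\]
Tilting shows that, for $x=na+s_aw$,
\begin{equation}\label{tail}
P(S_1^n\geq x)=\Phi(t_a)^ne^{-t_ax}\,\widetilde f_n^a(w)/\lambda_a .
\end{equation}
Consequently
\[
R_{n,a}^k=\frac{\bar f_{n-k}^a(-z)}{\bar f_n^a(0)},\qquad
\widetilde R_{n,a}^k=\frac{\widetilde f_{n-k}^a(-z)}{\widetilde f_n^a(0)} .
\]
Integrating (\ref{edge}), we see that $\widetilde f_n^a$ satisfies the same expansion, with $\gamma_a$ replaced by $\gamma_a+2/\lambda_a$ and $d_a$ by $d_a-\gamma_a/\lambda_a-2/\lambda_a^2$.

Let $R$ denote either ratio, and let $\beta$ be $\gamma_a$ or $\gamma_a+2/\lambda_a$ accordingly. For $k\leq n/2$ and a bounded $d$,
\begin{align*}
R&=\sqrt{\frac n{n-k}}\;
\frac{1+\frac{d+\beta z-z^2}{2(n-k)}+O\big(\frac{1+z^4}{n^2}\big)}{1+\frac d{2n}+O(n^{-2})}\\
&=1+\frac H{2n}+O\Big(\frac{k^2+z^4}{n^2}\Big),\qquad H:=k+\beta z-z^2 .
\end{align*}
This is (\ref{loc1}) and its analogue under exceedance.

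Formula (\ref{loc2}) follows from (\ref{ratio}), (\ref{change}) and the case $w=0$ of (\ref{edge}), used at the levels $a$ and $b$. The case $w=0$ of (\ref{tail}) gives
\[
P(S_1^j\geq jb)=\frac{p_j(jb)}{t_b}\,\big(1+O(1/j)\big),\qquad j\geq n_0,\ b\geq a_0 .
\]
Applied to the numerator and the denominator of Bayes' formula, this produces the factor $t_a/t_b$.

\textbf{Step 2: the divergence.} Expectations are now taken under $(\Pi^a)^{\otimes k}$. We have $Ez^2=k$, $Ez^3=k\gamma_a$ and $Ez^4=kEZ_a^4+3k(k-1)$. Therefore
\[
EH^2=2k(k-1)+k\nu_a+k(\beta-\gamma_a)^2 .
\]
By (\ref{expmom}), $Ez^{16}\leq Ck^8$. So $H$ has $L^4$ norm at most $Ck$, and $R-1-H/(2n)$ has $L^4$ norm at most $Ck^2/n^2$. For $x\geq0$,
\[
x\log x-x+1=\tfrac12(x-1)^2+O(|x-1|^3).
\]
Hence $E(R\log R)=EH^2/(8n^2)+O(k^3/n^3)$, which gives both formulas for the divergence.

\textbf{Step 3: the variation distance.} The bound $\nu_a\leq C$ follows from (\ref{expmom}). Suppose that $\nu_a\to0$ along a sequence of levels $a\geq a_0$. Along a subsequence, $Z_a$ would converge in law to a variable satisfying a quadratic equation. The characteristic function of such a variable has modulus one at some $u\neq0$, contrary to (DF). Thus $\nu_a\geq c$ and $EH^2\geq ck^2$. By H\"older's inequality,
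\[
Ck\geq E|H|\geq\frac{(EH^2)^{3/2}}{(EH^4)^{1/2}}\geq ck .
\]
The variation distance equals $\frac12E|R-1|=E|H|/(4n)+O(k^2/n^2)$. This gives the upper bound for $k\leq n/2$, and the lower bound for $k\leq c'n$ with $c'$ small. The distance increases with $k$, so the lower bound extends to all $k\leq n/2$ once $n_0\geq2/c'$.

\subsection{Proof of Theorem \ref{main}: first implications}

Lemma \ref{domination} shows that (v) implies (vi). Theorems \ref{local} and \ref{blocks} show that (v) implies (i) and (ii). If (iii) fails, we can choose $a_n\geq n$ with $K(P_{n,a_n}^1,\Pi^{a_n})\geq1$; hence (ii) implies (iii). By (\ref{entropy}), (iii) implies (iv).

It remains to deduce (v) from each of (vi), (iv) and (i). We use two lemmas. Put
\[
U_N(a):=s_af_N^a(Na).
\]

\begin{lemma}\label{convex}
Suppose that $EZ_a^4$ is bounded for large $a$, and that for infinitely many $N$
\begin{equation}\label{twosided}
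0<\liminf_{a\to\infty}U_N(a)\leq\limsup_{a\to\infty}U_N(a)<\infty .
\end{equation}
Then (LC) holds.
\end{lemma}

\begin{proof}
With $I(a):=at_a-\log\Phi(t_a)$ we have
\[
p_N(Na)=U_N(a)\exp\big(-NI(a)-\log s_a\big).
\]
By (\ref{deriv}), the second derivative of $NI(a)+\log s_a$ is
\[
s_a^{-2}\big(N+(EZ_a^4-3)/2-\gamma_a^2\big).
\]
It is positive for all large $a$ as soon as $N$ is large enough. Choose such an $N$ satisfying (\ref{twosided}), and take $r=N$.
\end{proof}

\begin{lemma}\label{mgf}
If two levels $b_-<a<b_+$ satisfy $|b_\pm-a|\leq Ls_a$ and $|t_{b_\pm}-t_a|\geq c/s_a$, then $Ee^{c|Z_a|}\leq2e^{cL}$.
\end{lemma}

\begin{proof}
Since $m$ is increasing, $\log Ee^{\pm cZ_a}=\int_0^{c/s_a}|m(t_a\pm u)-a|\,du\leq cL$.
\end{proof}

\medskip
Assume (vi), and apply (\ref{inversion}) with $n=N$ and $\xi=0$. The range $|u|>\delta\sqrt N$ contributes $O(e^{-cN})$. The fourth moments are bounded, so for small $\delta$ the integrand is dominated by $e^{-u^2/4}$ on the remaining range, and it tends to $e^{-u^2/2}$ uniformly in $a$. Thus $\sqrt{2\pi N}\,U_N(a)\to1$ uniformly in $a\geq a_0$. Lemma \ref{convex} gives (v).

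\subsection{Proof of Theorem \ref{main}: contiguity implies (LC)}\label{seccontig}

Assume (iv) for some $n\geq2$. In this subsection all sample sizes are fixed, constants may depend on them, and $a\to\infty$.

Call a family $\xi_a$ \emph{tight} under $P_a$ if
\[
\lim_{M\to\infty}\limsup_{a\to\infty}P_a(|\xi_a|>M)=0 .
\]
We use three standard facts; see \cite[Chapter 6]{vdV}. Let $P_a\ll Q_a$. First, $P_a$ is contiguous to $Q_a$ if and only if $dP_a/dQ_a$ is tight under $P_a$. Second, in that case every family which is tight under $Q_a$ is tight under $P_a$. Third, the reciprocal of $dP_a/dQ_a$ is always tight under $P_a$.

We also use a consistency property. Under $P_{N,a}$, let $J$ be a set of $j\geq2$ indices, and let $A_J$ be the mean of the corresponding coordinates. Given the other coordinates, those in $J$ have law $P_{j,A_J}$.

\medskip
\textbf{Step 1: the bound (\ref{expmom}) holds.} Under $P_{n,a}$ some coordinate is at least $a$, and some coordinate is at most $a$. So $P_{n,a}^1$ gives mass at least $1/n$ to each side of $a$. By contiguity there are $\delta>0$ and $a_1$ such that
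\begin{equation}\label{balance}
\Pi^a[0,a]\geq\delta,\qquad\Pi^a[a,\infty)\geq\delta\qquad(a\geq a_1).
\end{equation}
(For log-concave laws, this property is Gr\"unbaum's inequality.)

Put $L:=\sqrt{2/\delta}$, $b_+:=a+Ls_a$ and $b_-:=\max(a-Ls_a,a_1)$. Chebyshev's inequality gives $\Pi^a[b_+,\infty)\leq\delta/2$. By (\ref{balance}) at the level $b_+$, it follows that $\|\Pi^{b_+}-\Pi^a\|\geq\delta/2$. The same argument applies to $b_-$ when $b_-=a-Ls_a$. When $b_-=a_1$, the same lower bound holds for large $a$, since $\Pi^{a_1}[a,\infty)\to0$ and $\Pi^a[a,\infty)\geq\delta$.

For $b=b_\pm$, Pinsker's inequality now gives
\[
(t_b-t_a)(b-a)=K(\Pi^b,\Pi^a)+K(\Pi^a,\Pi^b)\geq\delta^2 .
\]
Hence $|t_b-t_a|\geq\delta^2/(Ls_a)$. By Lemma \ref{mgf}, (\ref{expmom}) holds for all $a\geq a_2$, say.

\medskip
\textbf{Step 2: comparison of levels.} On $[a_2,\infty)$ introduce the Fisher--Rao distance and its balls,
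\[
\rho(a,b):=\Big|\int_a^b\frac{dv}{s_v}\Big|,\qquad B_L(a):=\{b\geq a_2:\rho(a,b)\leq L\}.
\]
By Step 1 and (\ref{deriv}), the function $v\mapsto s_v$ is Lipschitz. Therefore
\begin{equation}\label{scomp}
|\log(s_b/s_a)|\leq C\rho(a,b).
\end{equation}
Moreover $\rho(a_2,a)\to\infty$, so that $\inf B_L(a)\to\infty$ for each fixed $L$.

By (\ref{scomp}), $|y-v|\leq C_Ls_v$ for $y,v\in B_L(a)$. We also have
\[
\pi^b(y)=\pi^a(y)\exp\int_a^b\frac{y-v}{s_v^2}\,dv,\qquad
K(\Pi^b,\Pi^a)=\int_a^b\frac{b-v}{s_v^2}\,dv .
\]
It follows that
\begin{equation}\label{near}
K(\Pi^b,\Pi^a)\leq C_L\quad\text{and}\quad\pi^b(y)\leq C_L\pi^a(y)\qquad\text{for }b,y\in B_L(a).
\end{equation}

In the other direction, integration by parts gives $K(\Pi^b,\Pi^a)=\int_a^b(t_v-t_a)\,dv$. Suppose that $\rho(a,v)\geq1$. Integrating $dt_w/dw=s_w^{-2}$ over the last unit of $\rho$-length before $v$, and using (\ref{scomp}), we get $|t_v-t_a|\geq c/s_v$. Hence
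\begin{equation}\label{far}
K(\Pi^b,\Pi^a)\geq c\,(\rho(a,b)-1).
\end{equation}

For $0<\eta\leq\delta$ define the interval
\[
W_\eta(a):=\{y:\ \Pi^a[0,y]\geq\eta,\ \Pi^a[y,\infty)\geq\eta\}.
\]
It contains $a$ by (\ref{balance}), and it has $\Pi^a$-measure at least $1-2\eta$. If $b\geq a_2$ belongs to it, Chernoff's bound gives $\eta\leq\exp(-K(\Pi^b,\Pi^a))$. By (\ref{far}), $\rho(a,b)$ is then at most a constant $L(\eta)$. In particular $a_2\notin W_\eta(a)$ for large $a$. We conclude that
\begin{equation}\label{window}
W_\eta(a)\subset B_{L(\eta)}(a)\qquad\text{for all large }a .
\end{equation}

\medskip
\textbf{Step 3: localization.} Fix $N\geq n$ and $\varepsilon>0$. We claim that, for some $L$ and all large $a$,
\begin{equation}\label{localize}
P_{N,a}\big(X_1,\ldots,X_N\in B_L(a)\big)\geq1-\varepsilon .
\end{equation}
The law $P_{N,a}$ is defined for large $a$, because $p_n$, and hence $p_N$, is eventually positive.

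By (iv) and (\ref{window}), choose $\eta$ and $a_3$ such that, for all $b\geq a_3$,
\[
P_{n,b}\big(X_i\notin W_\eta(b)\text{ for some }i\big)\leq\varepsilon\binom Nn^{-1},\qquad W_\eta(b)\subset B_{L(\eta)}(b).
\]
By consistency and a union bound, the following event has $P_{N,a}$-probability at least $1-\varepsilon$: for every set $J$ of $n$ indices with $A_J\geq a_3$, all coordinates in $J$ lie in $W_\eta(A_J)$.

On this event, take a set $J$ which contains the indices of the largest and of the smallest coordinate. This is possible because $n\geq2$. The coordinates are non-negative, so $A_J\geq a/n\geq a_3$ for large $a$. The interval $W_\eta(A_J)$ then contains all $N$ coordinates, and also their mean $a$. This proves (\ref{localize}) with $L=2L(\eta)$.

\medskip
\textbf{Step 4: contiguity for larger samples and for blocks.} Let $N\geq n$. The law $P_{N,a}^1$ is a mixture of the laws $P_{n,b}^1$, where $b=S_1^n/n$. By (\ref{localize}), $b\in B_L(a)$ with probability at least $1-\varepsilon$. If $\Pi^a(D)$ is small, then $\Pi^b(D)$ is small uniformly in $b\in B_L(a)$, by (\ref{near}) and (\ref{entropy}). Since $\inf B_L(a)\to\infty$, (iv) then makes $P_{n,b}^1(D)$ uniformly small. Thus (iv) holds with any $N\geq n$ in place of $n$.

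Now let $1\leq k\leq N-n$, and put $A_i:=S_{i+1}^N/(N-i)$. Successive conditioning gives, $P_{N,a}$-almost surely,
\[
R_{N,a}^k(X_1^k)=\prod_{i=0}^{k-1}R_{N-i,A_i}^1(X_{i+1})\,\frac{\pi^{A_i}(X_{i+1})}{\pi^a(X_{i+1})}
\]
on the event in (\ref{localize}). There the ratios $\pi^{A_i}/\pi^a$ are bounded, by (\ref{near}). Given $X_1^i$, the variable $X_{i+1}$ has law $P_{N-i,A_i}^1$, and $A_i\to\infty$ in probability. So the other factors are tight, by the contiguity just proved. Hence
\begin{equation}\label{blockcontig}
R_{N,a}^k(X_1^k)\ \text{ is tight under }P_{N,a}\qquad(1\leq k\leq N-n).
\end{equation}
Equivalently, $P_{N,a}^k$ is contiguous to $(\Pi^a)^{\otimes k}$.

\medskip
\textbf{Step 5: the lower bound in (\ref{twosided}).} Fix $k\geq n$. Under $P_{2k,a}$, formula (\ref{ratio}) reads
\begin{equation}\label{halves}
U_{2k}(a)=\frac{s_af_k^a(S_{k+1}^{2k})}{R_{2k,a}^k(X_1^k)} .
\end{equation}
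The left side is not random. By (\ref{blockcontig}), the denominator and its reciprocal are tight. By exchangeability, the law of the second half of the sample is also contiguous to $(\Pi^a)^{\otimes k}$. Tightness properties of the numerator can therefore be checked under the product law.

Under the product law, Chebyshev's inequality gives, for all $\eta,M>0$,
\[
(\Pi^a)^{\otimes k}\big(s_af_k^a(S_1^k)\leq\eta\big)\leq2M\eta+k/M^2 .
\]
So the reciprocal of the numerator in (\ref{halves}) is tight. Hence $\liminf_{a\to\infty}U_{2k}(a)>0$.

\medskip
\textbf{Step 6: the upper bound in (\ref{twosided}).} By the same reasoning, it suffices to show that $s_af_k^a(S_1^k)$ is tight under the product law.

By Step 5, (\ref{change}), (\ref{scomp}) and (\ref{near}), we have $f_{2k}^a(2kb)\geq c/s_a$ for $b\in B_1(a)$ and large $a$. The interval $B_1(a)$ has length at least $cs_a$. Thus
\[
f_{2k}^a=\alpha\omega_a+(1-\alpha)\psi_a,
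\]
where $\alpha\in(0,1)$ does not depend on $a$, the functions $\omega_a$ and $\psi_a$ are probability densities, and $\omega_a\leq C_0/s_a$.

We convolve this decomposition, as in the classical proof of Prokhorov's local limit theorem. For $N=2kj$, the density $f_N^a$ is the sum of a function bounded by $C_0/s_a$ and of a non-negative function with integral $(1-\alpha)^j$. Where $s_af_N^a>2C_0$, the second function is at least $f_N^a/2$. Therefore
\begin{equation}\label{smooth}
(\Pi^a)^{\otimes N}\big(s_af_N^a(S_1^N)>2C_0\big)\leq2(1-\alpha)^j .
\end{equation}

It remains to pass from $N$ back to $k$. Work under $(\Pi^a)^{\otimes N}$ and put $b:=S_1^N/N$. By (\ref{window}), for large $a$, all coordinates and $b$ lie in $B_{L(\eta)}(a)$ with probability at least $1-2N\eta$. Write the conditional density of $(X_{k+1},\ldots,X_N)$ given $S_1^N$ in terms of $\pi^a$ and in terms of $\pi^b$. On this event we obtain
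\[
\frac{f_k^a(S_1^k)}{f_N^a(S_1^N)}=R_{N,b}^{N-k}(X_{k+1},\ldots,X_N)\prod_{i=k+1}^N\frac{\pi^b(X_i)}{\pi^a(X_i)} .
\]
The product is bounded, by (\ref{near}). Given $b$, the sample has law $P_{N,b}$, and $b\to\infty$ in probability. Since $N-k\leq N-n$, the first factor is tight by (\ref{blockcontig}). So the left side is tight for each fixed $j$. Combining this with (\ref{smooth}), we get
\[
\lim_{M\to\infty}\limsup_{a\to\infty}\,(\Pi^a)^{\otimes k}\big(s_af_k^a(S_1^k)>M\big)\leq2(1-\alpha)^j .
\]
Letting $j\to\infty$ proves the required tightness.

Thus (\ref{twosided}) holds for every $N=2k$ with $k\geq n$. Step 1 and Lemma \ref{convex} give (LC).

\subsection{Proof of Theorem \ref{main}: the local principle implies (LC)}

Assume (i). There are $N_0\geq2$ and $a_1$ such that
\[
\tfrac12\leq R_{N+1,a}^1(y)\leq2\qquad\text{for }N\geq N_0,\ a\geq a_1,\ y\geq0,\ |y-a|\leq s_a .
\]
Otherwise we could build a sequence contradicting (i). Since $p_{N_0}(0)=0$, the ratio $R_{N_0+1,a}^1$ vanishes at $y=(N_0+1)a$. This forces $s_a<N_0a$. Hence every $y$ with $|y-a|\leq s_a/N_0$ is non-negative, and (\ref{ratio}) gives
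\begin{equation}\label{flat}
f_N^a(x)\leq4f_N^a(x')\qquad\text{if }|x-Na|\leq s_a/N_0\text{ and }|x'-Na|\leq s_a/N_0 .
\end{equation}
Integration in $x'$ shows that $U_N(a)\leq2N_0$.

Next we compare variances. Put $c_1:=1/(2N_0^2)$ and $h:=s_a/(2N_0)$. Let $a\geq2a_1$ and $|b-a|\leq c_1s_a$. Then $b\geq a/2\geq a_1$ and $|N_0b-N_0a|\leq h$. The density $f_{N_0}^b$ is $f_{N_0}^a$ times a monotone function. By (\ref{flat}), one of the two intervals of length $h/2$ adjacent to
\[
D:=[N_0b-h/4,\ N_0b+h/4]
\]
carries at least a quarter of the mass of $D$ under $f_{N_0}^b$. The mass outside $D$ is therefore at least $1/5$, and $N_0s_b^2\geq h^2/80$. So $s_b\geq c_2s_a$ for a constant $c_2\in(0,1)$. If $s_b\geq s_a$, then $|a-b|\leq c_1s_b$, and the same argument applies with $a$ and $b$ exchanged. Thus
\begin{equation}\label{varcomp}
c_2s_a\leq s_b\leq s_a/c_2\qquad\text{for }|b-a|\leq c_1s_a .
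\end{equation}
By (\ref{deriv}), $|t_b-t_a|\leq C/s_a$ on this interval, and $|t_b-t_a|\geq c/s_a$ at its two ends. Lemma \ref{mgf} gives (\ref{expmom}).

Finally fix $N\geq\max(N_0,2/c_1^2)$. By Chebyshev's inequality, $f_N^a$ gives mass at least $1/2$ to
\[
D':=\{Nb:\ |b-a|\leq c_1s_a\}.
\]
For $Nb\in D'$, apply (\ref{flat}) at the level $b$, together with (\ref{varcomp}) and the bound $|t_b-t_a|\leq C/s_a$. It shows that $f_N^a$ varies by at most a constant factor on the interval with centre $Nb$ and radius $c_2s_a/N_0$. The set $D'$ is covered by a chain of such intervals, whose number does not depend on $a$. Hence $f_N^a\leq C_Nf_N^a(Na)$ on $D'$, and integration over $D'$ gives $U_N(a)\geq c_N>0$.

So (\ref{twosided}) holds for all large $N$, and Lemma \ref{convex} yields (LC). This completes the proof of Theorem \ref{main}.

\end{document}
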